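# On the predictive loss of the nonnegative garrote estimator in a linear regression model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subset selection, ridge regression and the nonnegative (nn) garrote each depend on a parameter that must be chosen from the data. Breiman called the cost of this choice the predictive loss. He argued, by simulation and heuristics, that it is small for ridge, large for subset selection and intermediate for the nn-garrote. We prove this in the orthogonal case with $m$ predictors, allowing every rule for choosing the parameter and making no assumption on the coefficients. The minimax predictive loss has order $1$ for ridge, exact order $(\log m)^2\log\log m$ for the nn-garrote, and order $\sqrt m$, up to logarithms, for subset selection. The nn-garrote attains its rate by minimizing a smoothed version of Stein's risk estimate. The same sharp rate holds for the lasso, where the classical oracle inequality has a remainder larger than $\sqrt m$.

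## 1. Introduction.

A regression method usually produces a whole family of fits. Subset selection gives one fit for each model size, and ridge regression gives one for each amount of shrinkage. A family may contain an excellent fit and still perform poorly, because the data do not reveal which fit it is. Breiman (1995) designed the nn-garrote to delete variables, as subset selection does, while keeping much of the stability of ridge.

Consider the model
$$y_i=\sum_{j=1}^m\beta_jx_{ij}+\epsilon_i,\quad i=1,\dots,n,\qquad X^TX=nI,\tag{1}$$
with independent $N(0,1)$ errors. Let $\hat\beta$ be the least squares estimator, and put $z=\sqrt n\hat\beta$ and $\theta=\sqrt n\beta$. Then $z_j=\theta_j+\xi_j$, where the $\xi_j$ are independent $N(0,1)$. Each of the three methods estimates $\theta_j$ by $\eta_\lambda(z_j)$, $\lambda\in[0,\infty]$, where
$$\eta_\lambda(x)=\frac{x}{1+\lambda}\ \ \text{(ridge)},\qquad \Big(1-\frac{\lambda^2}{x^2}\Big)^+x\ \ \text{(nn-garrote)},\qquad x1(|x|>\lambda)\ \ \text{(subset selection)}.$$
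Indexing by Breiman's constraint $s$, or by the subset size, gives the same families. The model error of the fit is
$$ME(\lambda)=\sum_{j=1}^m(\eta_\lambda(z_j)-\theta_j)^2.$$

A tuning rule $\hat\lambda$ is any function of the data, possibly randomized. By sufficiency we may regard it as a randomized function of $z$. Following Breiman (1996), its *predictive loss* is
$$PL(\hat\lambda)=ME(\hat\lambda)-\inf_{\lambda}ME(\lambda).$$
The infimum is what he calls the crystal ball choice, since it uses both the data and the true coefficients. We measure how hard a method is to tune by
$$\mathcal L_m=\inf_{\hat\lambda}\ \sup_{\beta\in\mathbf R^m}E\,PL(\hat\lambda).$$

Mohammadi and van de Geer recall Breiman's ranking of the three methods. They prove consistency of the nn-garrote, and a rate over $\ell_\rho$-balls, for a deterministic $\lambda$. Breiman (1996) studied the predictive loss of particular tuning rules, by simulation and by heuristic calculations in the orthogonal case.

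Rigorous work on data-driven thresholds mostly uses the unbiased risk estimate of Stein (1981). For soft thresholding, Donoho and Johnstone (1995) come within $\sqrt m$ times a power of $\log m$ of the best threshold. Gao (1998) applied their method to the nn-garrote. Further oracle results are in Cai and Zhou (2009), Abadie and Kasy (2019) and Bellec and Zhang (2021). Powers of $\log m$ do appear as regrets in empirical Bayes estimation (Jiang and Zhang (2009), Polyanskiy and Wu (2021)), but those results restrict the tails of the coefficients and use estimators outside the given family. We know of no earlier bound for tuning a threshold that holds for all $\beta$ and is smaller than every power of $m$.

In this paper we prove that
$$\mathcal L_m(\text{ridge})\asymp1,\qquad \mathcal L_m(\text{nn-garrote})\asymp(\log m)^2\log\log m,\qquad \mathcal L_m(\text{subset})=m^{1/2+o(1)}.$$
The middle statement is the main result, and we also obtain it for the lasso. Its source is a quantitative unimodality of the risk of the nn-garrote, which holds for every $\beta$.

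## 2. Predictive loss of the nonnegative garrote estimator.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Throughout, $m$ exceeds a sufficiently large absolute constant and
$$\Lambda=15\sqrt{\log m}.$$
The $N(0,v)$ density is $\varphi_v$, and $\varphi=\varphi_1$. We allow $\theta_1,\dots,\theta_m$ to be independent random variables with arbitrary laws, independent of $\xi$. This includes fixed coefficients. Up to and including Lemma 6, $\eta_\lambda$ is the nn-garrote.

Let
$$f(x)=\sum_jE[\varphi(x-\theta_j)+\varphi(x+\theta_j)]=\varphi(x)\sum_{k\ge0}a_kx^{2k},\qquad a_k=\frac2{(2k)!}\sum_jE\,\theta_j^{2k}e^{-\theta_j^2/2}.$$
On $(0,\infty)$ this is the sum of the densities of the $|z_j|$. Stein's identity $E\,\xi_jg(z_j)=E\,g'(z_j)$ gives
$$R(\lambda):=E\,ME(\lambda)=\int_0^\infty q_\lambda f,\qquad q_\lambda(x)=\begin{cases}x^2-1,&x\le\lambda,\\ 1+(\lambda^4+2\lambda^2)/x^2,&x>\lambda.\end{cases}$$
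Differentiating, we obtain
$$R'=4Df,\qquad\text{where}\qquad Dg(\lambda)=\lambda(1+\lambda^2)\int_\lambda^\infty\frac{g(x)}{x^2}dx-g(\lambda).\tag{2}$$
We write $P(\lambda)=Df(\lambda)+f(\lambda)$ for the integral term.

We need some facts about normal tails. For $\lambda\geq 0$ put
$$I_k(\lambda)=\int_0^\infty u^ke^{-\lambda u-u^2/2}du,\qquad J_k(\lambda)=\varphi(\lambda)I_k(\lambda)=\int_\lambda^\infty(x-\lambda)^k\varphi(x)dx.$$
Then $I_k\asymp(1+\lambda)^{-k-1}$ for $k\le2$, and
$$I_1=1-\lambda I_0,\qquad I_2=I_0-\lambda I_1,\qquad I_k'=-I_{k+1},\qquad J_k'=-kJ_{k-1}\ \ (k\ge1).$$
By the Cauchy–Schwarz inequality, $I_k/I_{k+1}$ is increasing. Hence $J_2=2\int_\lambda^\infty J_1\le2(I_1/I_0)J_1$, and the increasing function $H=-J_2'/J_2=2I_1/I_2$ satisfies
$$H\ge I_0/I_1\ge\max(1,\lambda).\tag{3}$$

The first lemma describes the shape of $R$. For soft thresholding, unimodality of the risk was shown by Mousavi, Maleki and Baraniuk (2018). We need a bound on the slope as well.

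**Lemma 1.** *Let $b=a_0-a_1$. There is a function $Q\ge0$ on $(0,\infty)$, with $Q(\lambda)/(1+\lambda)$ nondecreasing, such that $R'=4\lambda J_2(Q-b)$. Put $M=\max(Q,b)$ and $w=\lambda J_2M$. There is a $\lambda_*\in[0,\Lambda]$ such that, for $0<\lambda\le\Lambda$,*
$$\operatorname{sign}(\lambda-\lambda_*)R'(\lambda)\ge2w(\lambda)|\lambda-\lambda_*|/\Lambda,\tag{4}$$
$$f(\lambda)+P(\lambda)\lesssim(1+\lambda)^3w(\lambda)/\lambda.\tag{5}$$

**Proof.** We have $\int_\lambda^\infty\varphi/x^2=J_1/\lambda$ and $J_2=(1+\lambda^2)J_0-\lambda\varphi$. So $D\varphi=-\lambda J_2$, and for $k\ge1$ we get $D(x^{2k}\varphi)=\lambda J_2Q_k$, where
$$Q_k=\lambda^{2k-2}+(1+\lambda^2)\frac{B_k}{J_2},\qquad B_k=\int_\lambda^\infty(x^{2k-2}-\lambda^{2k-2})\varphi(x)dx.$$
Since $Q_1=1$ and all $a_k\ge0$, the formula for $R'$ holds with $Q=\sum_{k\ge2}a_kQ_k$.

Let $k\ge2$. By convexity in $x^2$,
$$B_k\ge(k-1)\lambda^{2k-4}\int_\lambda^\infty(x^2-\lambda^2)\varphi=(k-1)\lambda^{2k-4}(1+\lambda H)J_2.\tag{6}$$
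Also $-B_k'=(2k-2)\lambda^{2k-3}J_0$, and $J_0\le H^2J_2/2$ by (3). Therefore
$$\Big(\log\frac{B_k}{J_2}\Big)'\ge H-\frac{\lambda H^2}{1+\lambda H}=\frac H{1+\lambda H}\ge\frac1{1+\lambda}.$$
Thus each $Q_k/(1+\lambda)$ is nondecreasing, and so is $Q/(1+\lambda)$.

Let $\lambda_*=\inf\{\lambda\in(0,\Lambda]:Q(\lambda)\ge b\}$, or $\lambda_*=\Lambda$ if this set is empty. For $\lambda>\lambda_*$ we have $b\le Q(\lambda)(1+\lambda_*)/(1+\lambda)$. For $\lambda<\lambda_*$ we have $Q(\lambda)\le b(1+\lambda)/(1+\lambda_*)$. In both cases
$$\operatorname{sign}(\lambda-\lambda_*)(Q-b)\ge M|\lambda-\lambda_*|/(1+\Lambda),$$
which gives (4).

By (3) and (6), $Q_k\ge\lambda^{2k-4}(1+\lambda^2)^2$. Hence $Q\ge\sum_{k\ge2}a_k\lambda^{2k}$ and $Q\ge a_2(1+\lambda^2)^2$. The Cauchy–Schwarz inequality gives $a_1^2\le6a_0a_2$, so
$$a_1(1+\lambda^2)\le\sqrt{6a_0Q}\le a_0/2+3Q.$$
As $a_0=b+a_1$, it follows that $a_0\le8M$ and $a_1(1+\lambda^2)\le7M$. Consequently $f\le16\varphi M\lesssim(1+\lambda)^3J_2M$ and $P\le f+8w$. This proves (5). □

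By (4), $\lambda_*$ minimizes $R$ on $[0,\Lambda]$. Put $\Delta(\lambda)=R(\lambda)-R(\lambda_*)$. The next lemma shows that a random curve follows $R$ closely if its derivative has mean near $R'$ and variance proportional to $w$.

**Lemma 2.** *Let $V\ge1$, and let $Y$ be an absolutely continuous random function on $[0,\Lambda]$. Suppose that for each $\lambda\in(0,\Lambda)$, $Y'(\lambda)$ is a sum of independent variables $W_j$ with*
$$|EY'(\lambda)-R'(\lambda)|\le1,\qquad\sum_jEW_j^2\le Vw(\lambda)+1,\qquad\sum_jEW_j^4\le V^2(Vw(\lambda)+1).$$
*Then there is a random variable $\Gamma\ge0$ with $E\Gamma\lesssim V\Lambda$ such that*
$$|Y(\lambda)-Y(\lambda_*)-\Delta(\lambda)|\le\tfrac12\Delta(\lambda)+\Gamma\quad\text{for all }\lambda\in[0,\Lambda].\tag{7}$$

**Proof.** By (4), $\Delta(\lambda)$ is the integral of $|R'|$ between $\lambda_*$ and $\lambda$. So (7) holds with
$$\Gamma=\int_0^\Lambda(|Y'-R'|-|R'|/2)^+d\lambda.$$
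Put $Z=Y'-EY'$ and $g(\lambda)=E(|Z|-|R'|/2)^+$. It suffices to show $\int_0^\Lambda g\lesssim V\Lambda$.

Where $Vw\le1$, we have $g\le\sqrt2$. Elsewhere $EZ^2\le2Vw$ and $EZ^4\lesssim V^2w^2+V^3w$. If in addition $Q>2b$, then $|R'|\ge2w$, so $g\le EZ^2/w\le2V$.

There remains the set where $Vw>1$ and $Q\le2b$. On this set $b>0$ and $b\lambda J_2\le w\le2b\lambda J_2$. Put
$$s=|\lambda-\lambda_*|,\qquad r=\frac s\Lambda\sqrt{b\lambda J_2/V}.$$
Then $g\le\sqrt{2Vw}\le2V\Lambda r/s$. If $r\ge1$, then $w\ge V$, and (4) gives
$$g\le\frac{EZ^4}{(ws/\Lambda)^3}\lesssim\frac{V\Lambda}{sr^2}.$$
We therefore have to show that $\int_0^\Lambda\min(r,r^{-2})\,d\lambda/s\lesssim1$. Observe that
$$\frac{d\log r^2}{d\log s}=2+(\lambda-\lambda_*)\Big(\frac1\lambda-H\Big).$$
This is at least $1$ on $[\lambda_*/2,\lambda_*)$ and on $\{\lambda>\lambda_*:sH\le1\}$. It is at most $-1$ on $\{\lambda>\lambda_*:sH\ge4\}$. Each of these three intervals contributes at most $2\int_0^\infty\min(r,r^{-2})dr/r=3$. On the two remaining intervals, $(0,\lambda_*/2)$ and $\{\lambda>\lambda_*:1<sH<4\}$, the integral of $1/s$ is at most $\log2$ and $\log4$ respectively, because $H$ is increasing. □

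We first apply this to the model error itself.

**Lemma 3.** *The function $Y=ME$ satisfies (7) with a variable $\Gamma_1$ for which $E\Gamma_1\lesssim(\log m)^2$.*

**Proof.** The function $ME$ is Lipschitz on $[0,\Lambda]$. Its derivative is the sum of
$$W_j=\frac{4\lambda}{z_j}\Big(\frac{\lambda^2}{z_j}-\xi_j\Big)1(|z_j|>\lambda).$$
Since $|W_j|\le4(\Lambda+|\xi_j|)$, dominated convergence gives $E\,ME'=R'$. By the same bound, the events $|\xi_j|>\Lambda$ contribute at most $1$ to each of $\sum EW_j^2$ and $\sum EW_j^4$. When $|\xi_j|\le\Lambda$, we have $|W_j|\le8\Lambda(\lambda/|z_j|)1(|z_j|>\lambda)\le8\Lambda$. By (5),
$$\sum_jEW_j^21(|\xi_j|\le\Lambda)\le64\Lambda^2\frac{\lambda P}{1+\lambda^2}\lesssim\Lambda^3w.$$
So Lemma 2 applies with $V\asymp\Lambda^3$. □

The crystal ball gains little from values of $\lambda$ above $\Lambda$.

**Lemma 4.** *The variable $\Gamma_0=ME(\Lambda)-\inf_{\lambda\ge\Lambda}ME(\lambda)$ satisfies $E\Gamma_0\lesssim\log m$.*

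**Proof.** Condition on $\theta$. Let $\rho_\lambda(x)=x-\eta_\lambda(x)=\operatorname{sign}(x)\min(|x|,\lambda^2/|x|)$, and let $\Omega=\{\max_j|\xi_j|\le\Lambda/5\}$. The complement of $\Omega$ has probability at most $2m^{-7/2}$, and $\Gamma_0\le\sum_j(|\xi_j|+\Lambda)^2$. So $E\Gamma_01_{\Omega^c}\lesssim1$.

Assume $\Omega$ holds, and let $\lambda\ge\Lambda$. The $j$th term of $ME(\lambda)-ME(\Lambda)$ is
$$(\rho_\lambda(z_j)-\rho_\Lambda(z_j))(\rho_\lambda(z_j)+\rho_\Lambda(z_j)-2\xi_j).$$
It vanishes if $|z_j|\le\Lambda$. If $|z_j|>\Lambda$ and $|\theta_j|\le2\lambda$, then $|\rho_\lambda(z_j)|\ge\Lambda/2.2\ge2|\xi_j|$, so the term is nonnegative. If $|\theta_j|>2\lambda$, then $|z_j|>\lambda$, $0.9\le z_j/\theta_j\le1.1$ and $\xi_j/z_j\le\xi_j/\theta_j$. With $u=\lambda^2-\Lambda^2$, the term is then at least $u^2/(2\theta_j^2)-2u\xi_j/\theta_j$.

Sum over $S=\{j:|\theta_j|>2\lambda\}$ and minimize over $u$. For nonempty $S$ this gives
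$$ME(\lambda)-ME(\Lambda)\ge-2\Big(\sum_{S}\xi_j/\theta_j\Big)^2\Big/\sum_{S}\theta_j^{-2}.$$
At most $m$ nonempty sets $S$ occur as $\lambda$ varies. Hence on $\Omega$ the variable $\Gamma_0$ is at most twice the maximum of $m$ variables with the $\chi_1^2$ law. □

We now define the tuning rule. By (2), we need to estimate $f$ at a point. Band-limited kernels are a standard tool for normal mixtures (Zhang (1997), Kim (2014)). Here the kernel must also decay quickly, because $f(\lambda)$ may be smaller than $f(0)$ by a power of $m$. For this we use a product of the kind introduced by Ingham (1934).

Let $\operatorname{sinc}u=\sin u/u$, $N=\lceil\Lambda^2\rceil$ and $A=2e\Lambda\sum_{k=1}^N1/k\asymp\Lambda\log\Lambda$. Define
$$K(x)=\frac{2A}\pi\operatorname{sinc}(2Ax)\operatorname{sinc}^3(Ax/3)\prod_{k=1}^N\operatorname{sinc}(e\Lambda x/k),$$
$$k_z(x)=K(x-z)+K(x+z),\qquad\hat f=\sum_jk_{z_j},\qquad\hat R(\lambda)=\int_0^\infty q_\lambda\hat f.$$
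The rule is
$$\hat\lambda_G=\text{the smallest minimizer of }\hat R\text{ on }[0,\Lambda].\tag{8}$$
If $K$ were replaced by a point mass at zero, $\hat R$ would be Stein's unbiased risk estimate.

**Lemma 5.** *The function $Y=\hat R$ satisfies (7) with a variable $\Gamma_2$ for which $E\Gamma_2\lesssim(\log m)^2\log\log m$.*

**Proof.** As in (2), $\hat R'(\lambda)=\sum_j\psi(|z_j|)$ with $\psi(z)=4Dk_z(\lambda)$.

The Fourier transform of $K$ is the indicator of $[-2A,2A]$ convolved with a probability measure on $[-3A/2,3A/2]$. So it takes values in $[0,1]$, equals $1$ on $[-A/2,A/2]$ and vanishes outside $[-4A,4A]$. The transform of $f$ is bounded by $2me^{-\omega^2/2}$. Since $E\hat f=K*f$, we get $\|E\hat f-f\|_\infty\lesssim me^{-A^2/8}$. Together with $|Dg(\lambda)|\le(2+\lambda^2)\|g\|_\infty$, this gives $|E\hat R'-R'|\le1$.

We shall show that
$$\|\psi\|_\infty\lesssim A,\qquad\int_0^\infty\psi^2f\le CA\Lambda^2w(\lambda)+1.\tag{9}$$
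Lemma 2 with $V\asymp A\Lambda^2$ then gives the result.

Put $\bar K(x)=A(1+A|x|)^{-4}$. In the product defining $K$, each factor with $k\le\Lambda|x|$ is at most $1/e$ in absolute value. The product is also the characteristic function of a variable bounded by $A/2$, so its $i$th derivative is bounded by $A^i$. Hence
$$|K(x)|\lesssim\bar K(x)(e^{-\Lambda|x|}+e^{-N}),\qquad|K''(x)|\lesssim A^2\bar K(x).$$
Next, $f/\varphi$ is nondecreasing on $[0,\infty)$. This gives
$$f(z)\le f(\lambda)e^{\Lambda(\lambda-z)}\quad(0\le z\le\lambda),\qquad f(z)\lesssim P(\lambda)(z/\lambda)^3\quad(z\ge\lambda).\tag{10}$$
For the second bound we used $\int_\lambda^\infty f/x^2\ge(f(z)/\varphi(z))\int_z^\infty\varphi/x^2=f(z)I_1(z)/z$.

First let $\lambda\ge1/A$. For $z\ge0$ and $|x|>\lambda$ we have $|x-z|\ge(\lambda-z)^+$ and $\max(z,\lambda)\le|x|(1+A|x-z|)$. Therefore
$$\int_\lambda^\infty\frac{|k_z(x)|}{x^2}dx\lesssim\frac{e^{-\Lambda(\lambda-z)^+}+e^{-N}}{\max(z,\lambda)^2},\tag{11}$$
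and
$$|\psi(z)|\lesssim\big(e^{-\Lambda(\lambda-z)^+}+e^{-N}\big)\Big(\frac{\lambda(1+\lambda^2)}{\max(z,\lambda)^2}+\bar K(z-\lambda)\Big)\lesssim A.$$
The term $e^{-N}$ contributes at most $1$ to $\int\psi^2f$. By (10), the rest contributes at most a constant times
$$\frac{(1+\lambda^2)^2}{\lambda^2}\min(\lambda,\Lambda^{-1})f(\lambda)+Af(\lambda)+\frac{1+\lambda^2}\lambda P(\lambda)+AP(\lambda)\lesssim A(f(\lambda)+P(\lambda)).$$
Here the first two terms come from $z\le\lambda$ and the last two from $z>\lambda$. Now (9) follows from (5), because $(1+\lambda)^3/\lambda\lesssim A+\Lambda^2\lesssim\Lambda^2$.

Now let $\lambda<1/A$, and write
$$\frac{\psi(z)}4=\lambda^3\int_\lambda^\infty\frac{k_z(x)}{x^2}dx+\lambda\int_\lambda^\infty\frac{k_z(x)-k_z(\lambda)}{x^2}dx.$$
For $\lambda\le x\le1/A$ we have $|k_z(x)|\lesssim\bar K(z)$. Since $k_z'(0)=0$, we also have $|k_z(x)-k_z(\lambda)|\lesssim A^2x^2\bar K(z)$. For $x>1/A$ we use (11) with $1/A$ in place of $\lambda$. As $A\bar K(z)\le\max(z,1/A)^{-2}$, these bounds give
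$$|\psi(z)|\lesssim\lambda\max(z,1/A)^{-2}\le A.$$
By (10) and (5),
$$\int_0^\infty\psi^2f\lesssim\lambda^3A^4f(\lambda)+\lambda A^2P(\lambda)\lesssim A^2w(\lambda).$$
So (9) holds in this case too. □

**Corollary 1.** *For every $\beta$, the rule (8) has $E\,PL(\hat\lambda_G)\lesssim(\log m)^2\log\log m$.*

**Proof.** Since $\hat R(\hat\lambda_G)\le\hat R(\lambda_*)$, Lemma 5 gives $\Delta(\hat\lambda_G)\le2\Gamma_2$. Lemma 3 then gives $ME(\hat\lambda_G)\le ME(\lambda_*)+3\Gamma_2+\Gamma_1$. By Lemmas 3 and 4, $\inf_\lambda ME(\lambda)\ge ME(\lambda_*)-\Gamma_1-\Gamma_0$. Hence $PL(\hat\lambda_G)\le\Gamma_0+2\Gamma_1+3\Gamma_2$. □

To show that this rate cannot be improved, we construct two distributions for the coefficients that cannot be told apart but require different values of $\lambda$.

**Lemma 6.** *There are $\ell\in(0,\Lambda)$ and distributions $G_+,G_-$ with the following properties. If the $\theta_j$ are i.i.d. with law $G_\pm$, then the two laws of $z$ have total variation distance at most $1/2$. The corresponding functions $\Delta_\pm$ satisfy*
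$$\min_{[0,\ell]}\Delta_+\gtrsim(\log m)^2\log\log m,\qquad\min_{[\ell,\Lambda]}\Delta_-\gtrsim(\log m)^2\log\log m.$$

**Proof.** Let $\ell=\kappa\sqrt{\log m}$. Finitely many factors $e^{C\ell^2}$ occur below, with $C$ independent of $\kappa$. We fix $\kappa\in(0,1)$ so small that each of them is at most $m^{1/10}$. Write $u=x^2-\ell^2$ and $\alpha=\ell^{-4}$.

*Step 1: a risk with a flat minimum at $\ell$.* Direct calculation gives $D\varphi_v=\varphi_vd_v$, where
$$d_v(\lambda)=(1+\lambda^2)I_1(\lambda/\sqrt v)-1.$$
We have $d_1=-\lambda I_2$ and $t^2I_1(t)=\int_0^\infty se^{-s-s^2/(2t^2)}ds$. So for $1\le v\le9$ and $\lambda\ge1$,
$$-d_1(\lambda)\asymp\lambda^{-2},\qquad\lim_{\lambda\to\infty}d_v(\lambda)=v-1,\qquad|d_v'(\lambda)|\lesssim\lambda^{-3}.\tag{12}$$
By continuity there is a $v\in(1,3/2)$ with $d_v(\ell)+\alpha d_9(\ell)=0$. Define the probability density
$$p_0(x)=c_0\big(e^{-u/(2v)}+\alpha e^{-u/18}\big),\qquad e^{-C\ell^2}\le c_0\le1.$$
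Then $p_0=G_0*\varphi$, where $G_0$ is a mixture of $N(0,v-1)$ and $N(0,8)$, with weight at least $c_0\alpha$ on the latter.

We have $Dp_0(\ell)=0$. For $|\lambda-\ell|\le1/\ell$, (12) gives $|d_v(\lambda)|\lesssim\ell^{-4}$, and hence $|(Dp_0)'(\lambda)|\lesssim c_0\ell^{-3}$. Thus on this interval
$$|Dp_0(\lambda)|\lesssim c_0\ell^{-3}|\lambda-\ell|.\tag{13}$$

*Step 2: a narrow perturbation.* Define $\sigma$, $\tau$ and $u_0$ by
$$\sigma^{-2}+\pi\tau=\frac1{2v},\qquad\sigma^{-2}-\pi\tau=\frac1{18},\qquad e^{-2\pi\tau u_0}=\alpha.$$
Then $3<\sigma^2<6$, $5/36<\pi\tau<8/36$ and $u_0\asymp\log\ell$. With $N_0=\lceil\ell^2\rceil$, put, for real $u$,
$$\Pi(u)=\prod_{k=1}^{N_0}\frac{k-\frac12+i\tau(u-u_0)}{k-\frac12-i\tau u_0},\qquad S(u)=\frac{\operatorname{Im}\Pi(u)}u,\qquad h(x)=c_0e^{-u/(2\sigma^2)}S(u).$$
Since $\Pi(0)=1$, the function $S$ is a real polynomial. (It is a multiple of a reproducing kernel of the type in de Branges (1968).) The argument of $\Pi$ has derivative
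$$\tau\sum_{k=1}^{N_0}\frac{k-\frac12}{(k-\frac12)^2+\tau^2(u-u_0)^2}.$$
This is $\lesssim\log\ell$ everywhere, and $\asymp\log\ell$ at $u=0$. Hence
$$L:=S(0)\asymp\log\ell,\qquad|S(u)|\lesssim|\Pi(u)|\min(L,1/|u|).$$
From $\cosh\pi t=\prod_{k\ge1}(1+t^2/(k-\frac12)^2)$ and $u_0^2\le N_0$ we get
$$|\Pi(u)|^2\lesssim\frac{\cosh\pi\tau(u-u_0)}{\cosh\pi\tau u_0}\le e^{-\pi\tau u}+\alpha e^{\pi\tau u}.$$
By the choice of $\sigma$ and $\tau$, it follows that $h^2\lesssim c_0p_0\min(L,1/|u|)^2$. As $|u|\ge\ell\,\big||x|-\ell\big|$, we obtain
$$\int h^2/p_0\lesssim c_0L/\ell.\tag{14}$$
For $x\ge\ell$ we have $|h|\lesssim c_0e^{-u/36}\min(L,1/u)$, so $\ell\int_\ell^\infty|h|\,dx\lesssim c_0\log L$. Since $h(\ell)=c_0L$,
$$Dh(\ell)=-c_0(L+O(\log L)).\tag{15}$$

*Step 3: the perturbed densities are normal mixtures.* For $r\ge0$ and $0<\gamma<1$, the binomial series gives $\prod_{k\le N_0}(1+r/k)\le\gamma^{-N_0}(1-\gamma)^{-r-1}$. Take $1-\gamma=e^{-1/100}$ and $r=|u-u_0|$. Apply the bound to $\Pi$ and to the polynomial with conjugate coefficients, and use the maximum principle for $|u|\le1$. This yields
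$$|S(u)|\le e^{C\ell^2+|u|/100}\quad\text{for all complex }u.$$
So $h=\varphi_{\sigma^2}T$, where $T$ is a real even polynomial with $|T(x)|\le e^{C\ell^2+|x|^2/100}$ for complex $x$. Cauchy's estimate also gives
$$|(Dh)'|\le e^{C\ell^2}\quad\text{on }[\ell-1,\ell+1].\tag{16}$$

Let $a=1-\sigma^{-2}>2/3$, and let $Z,Z'$ be independent $N(0,1)$. The polynomial $\tilde T(\theta)=E\,T((\theta+i\sqrt aZ)/a)$ is real and even. Put $g=\varphi_{\sigma^2-1}\tilde T$. Since $E(Z'+iZ)^k=0$ for $k\ge1$,
$$(g*\varphi)(x)=\varphi_{\sigma^2}(x)\,E\,\tilde T(ax+\sqrt aZ')=\varphi_{\sigma^2}(x)\,E\,T\Big(x+\frac{Z'+iZ}{\sqrt a}\Big)=h(x).$$
The bound on $T$ gives $|g|\le e^{C\ell^2}\varphi_8$, because $\frac1{10}-\frac9{400}>\frac1{16}$.

Let $\mu=\int h=\int g$ and $t=c_1\sqrt{\ell/(mc_0L)}$. By (14), we can choose the absolute constant $c_1>0$ so that $t^2\int h^2/p_0\le1/(10m)$. Then $|t\mu|\le m^{-1/2}$ and $t\le m^{-2/5}$, so $t|g|\le\frac12c_0\alpha\varphi_8$. Therefore
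$$G_\pm(d\theta)=(1\mp t\mu)G_0(d\theta)\pm tg(\theta)d\theta$$
are symmetric probability distributions. Under $G_\pm$, each $z_j$ has density $p_\pm=(1\mp t\mu)p_0\pm th$, whose $\chi^2$ divergence from $p_0$ is at most $1/(10m)$. For the $m$-fold products the divergence is at most $e^{1/10}-1<1/4$. Each product is thus within total variation distance $1/4$ of $p_0^{\otimes m}$, which proves the first assertion.

*Step 4: the two risks.* Let $\delta=c_2tL\ell^3\le m^{-1/3}$, where $c_2>0$ is a small absolute constant. On $[\ell-\delta,\ell+\delta]$, (15) and (16) give $Dh\le-c_0L/2$, while (13) gives $|Dp_0|\le tc_0L/8$. Since $R_\pm'=8mDp_\pm$, on this interval
$$R_+'\le-2mtc_0L,\qquad R_-'\ge2mtc_0L.$$
By (4), $R_+$ is nonincreasing on $[0,\ell+\delta]$ and $R_-$ is nondecreasing on $[\ell-\delta,\Lambda]$. So both minima in the lemma are at least
$$2mtc_0L\delta=2c_1^2c_2\ell^4L\asymp(\log m)^2\log\log m.\qquad□$$

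The other two methods are simpler. The upper bound for ridge is a standard property of the estimator of James and Stein (1961), and we include it for comparison.

**Lemma 7.** *For ridge regression, $\mathcal L_m\asymp1$.*

**Proof.** Put $c=1/(1+\lambda)\in[0,1]$. The model error is $\|z\|^2(c-c^\circ)^2$ plus a term free of $c$, where $c^\circ=\langle z,\theta\rangle/\|z\|^2$. Let $\tilde c=1-m/\|z\|^2$ and use $c=\tilde c^{\,+}$. If $\tilde c$ and $c^\circ$ are both negative, then $PL=0$. Otherwise $|\tilde c^{\,+}-c^\circ|\le|\tilde c-c^\circ|$. Hence
$$PL\le(\langle z,\xi\rangle-m)^2/\|z\|^2.$$
For fixed $\theta$ we have $E(\langle z,\xi\rangle-m)^4\lesssim(m+\|\theta\|^2)^2$. If $\nu$ is Poisson with mean $\|\theta\|^2/2$, then
$$E\|z\|^{-4}=E[(m+2\nu-2)(m+2\nu-4)]^{-1}\lesssim\min(m^{-2},\|\theta\|^{-4}).$$
The Cauchy–Schwarz inequality gives $E\,PL\lesssim1$.

For the lower bound, let $\theta\sim N(0,I)$. Then $\theta=z/2+\zeta/\sqrt2$, where $\zeta\sim N(0,I)$ is independent of the data. So $c^\circ=\frac12+Z/(\sqrt2\|z\|)$, with $Z\sim N(0,1)$ independent of the data. If $\|z\|^2\ge2$ and $|Z|\le1$, then $c^\circ\in[0,1]$ and $PL=(Z-a)^2/2$, where $a$ is determined by the data and the rule. Finally, $E(Z-a)^21(|Z|\le1)\ge EZ^21(|Z|\le1)>0$ for every fixed $a$. □

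**Lemma 8.** *For subset selection, $\frac2\pi\sqrt m\le\mathcal L_m\lesssim\sqrt m(\log m)^3$.*

**Proof.** Here $ME(\lambda)=\|\xi\|^2+\sum_j(z_j^2-2\xi_jz_j)1(|z_j|\le\lambda)$. With $\theta\sim N(0,I)$ and $\zeta$ as above, $z_j^2-2\xi_jz_j=\sqrt2z_j\zeta_j$. So every rule has $E\,ME(\hat\lambda)=m$, whereas
$$E\min(ME(0),ME(\infty))=m-E\|z\|/\sqrt\pi\le m-2\sqrt m/\pi.$$
This is the lower bound.

For the upper bound, fix $\theta$. Integration by parts gives
$$R(\lambda)=m+\int_0^\lambda(x^2-2)f(x)dx+2\lambda f(\lambda).$$
Define $\hat R$ by replacing $f$ with $\hat f$, and minimize it on $[0,\Lambda]$. The Fourier transform of $\hat f$ vanishes outside $[-4A,4A]$ and has variance at most $4m$ at each point. So $E\|\hat f-f\|_\infty\lesssim A\sqrt m$, and $E\sup_{[0,\Lambda]}|\hat R-R|\lesssim A\Lambda^3\sqrt m$.

Symmetrization, followed by Doob's inequality with the terms ordered by $|z_j|$, gives $E\sup_{[0,\Lambda]}|ME-R|\lesssim\Lambda^2\sqrt m$. On the event $\Omega$ of Lemma 4, $ME$ is nondecreasing on $[\Lambda,\infty]$, and $\Omega^c$ is handled as before. Hence $E\,PL\lesssim A\Lambda^3\sqrt m\lesssim\sqrt m(\log m)^3$. □

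We can now state the main result.

**Theorem 1.** *Consider the model (1). There are absolute constants $0<c<C<\infty$ and $m_0$ such that, for $n\ge m\ge m_0$,*
$$c\le\mathcal L_m(\text{ridge})\le C,$$
$$c(\log m)^2\log\log m\le\mathcal L_m(\text{nn-garrote})\le C(\log m)^2\log\log m,$$
$$c\sqrt m\le\mathcal L_m(\text{subset})\le C\sqrt m(\log m)^3.$$
*The upper bound for the nn-garrote is attained by the rule (8).*

**Proof.** By Corollary 1 and Lemmas 7 and 8, only the lower bound for the nn-garrote remains. Let $\hat\lambda$ be any rule, and put $\tilde\lambda=\min(\hat\lambda,\Lambda)$. By Lemma 6, either $\tilde\lambda\le\ell$ has probability at least $1/4$ under $G_+$, or $\tilde\lambda>\ell$ has probability at least $1/4$ under $G_-$. For that distribution,
$$E\Delta(\tilde\lambda)\gtrsim(\log m)^2\log\log m.$$
By Lemmas 3 and 4,
$$PL(\hat\lambda)\ge ME(\tilde\lambda)-ME(\lambda_*)-\Gamma_0\ge\tfrac12\Delta(\tilde\lambda)-\Gamma_1-\Gamma_0,$$
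and $E(\Gamma_0+\Gamma_1)\lesssim(\log m)^2$ is of smaller order. The supremum over fixed $\theta$ is at least the average over random $\theta$, so the bound follows. □

In the model (1) the lasso is soft thresholding, $\eta_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)^+$. The same method gives the optimal remainder in the problem of Donoho and Johnstone (1995).

**Theorem 2.** *For the lasso, $\mathcal L_m\asymp(\log m)^2\log\log m$. The upper bound is attained by (8) with $q_\lambda(x)=(x^2-1)1(x\le\lambda)+(1+\lambda^2)1(x>\lambda)$.*

**Proof.** Now $R'=2Df$ with $Dg(\lambda)=\lambda\int_\lambda^\infty g-g(\lambda)$. Put $F=\int_\lambda^\infty f$. We give the changes to Lemmas 1–6.

We have $D\varphi=-J_1$, and $D(x^{2k}\varphi)=(2k-1)\lambda\int_\lambda^\infty x^{2k-2}\varphi$ for $k\ge1$. So $R'=2J_1(\lambda U-a_0)$, where, with $Z\sim N(0,1)$,
$$U(\lambda)=\frac{I_0}{I_1}\sum_{k\ge1}(2k-1)a_kE(Z^{2k-2}\mid Z>\lambda).$$
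The function $U$ is finite and nondecreasing on $[0,\infty)$, and $U\ge\sum_{k\ge1}a_k\lambda^{2k-1}$. Since $J_1U$ is nonincreasing, $U\lesssim U(0)$ on $[0,1]$. Put
$$Q=\lambda U+U(0),\qquad b=a_0+U(0),\qquad w=\tfrac12J_1\max(Q,b).$$
Then $Q/(1+\lambda)=U(0)+(U-U(0))\lambda/(1+\lambda)$ is nondecreasing, so (4) holds. Moreover $(1+\lambda)U\lesssim Q$, and (5) is replaced by
$$f\le\varphi(a_0+\lambda U)\lesssim(1+\lambda)^2w,\qquad F\le a_0J_0+(\varphi+J_1)U\lesssim(1+\lambda)w.$$

Lemma 2 holds with $J_1/2$ in place of $\lambda J_2$. The logarithmic derivative in its proof becomes $2-(\lambda-\lambda_*)I_0/I_1$, and the increasing function $I_0/I_1$ takes the role of $H$.

In Lemma 3, $W_j=2(\lambda-\xi_j\operatorname{sign}z_j)1(|z_j|>\lambda)$. Hence $\sum EW_j^2\le16\Lambda^2F+1\le C\Lambda^3w+1$, and the fourth moments are bounded as before. In Lemma 4, $\Gamma_0=0$ on $\Omega$.

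In Lemma 5, the bias bound follows from $\int_\lambda^\infty(K*f-f)=-\int_0^\lambda(K*f-f)$. For all $\lambda\le\Lambda$,
$$|\psi(z)|\lesssim(e^{-\Lambda(\lambda-z)^+}+e^{-N})(\lambda+\bar K(z-\lambda)).$$
For $z\ge\lambda$ we have $f(z)\le F/I_0(z)\lesssim(1+z)F$. With the first bound in (10), this gives $\int\psi^2f\le CA(f(\lambda)+(1+\lambda)F)+1$, and (9) follows.

In Lemma 6, $d_v(\lambda)=v-1-vI_1(\lambda/\sqrt v)$, which again satisfies (12). The bounds (13)–(16) are unchanged, and $R_\pm'=4mDp_\pm$ alters only a constant. The proofs of Corollary 1 and Theorem 1 now apply as written. □

**Corollary 2.** *Let $\hat\beta_G(\lambda)=\eta_\lambda(z)/\sqrt n$ be the nn-garrote estimator in the model (1). For $m\ge m_0$ and every $\beta\in\mathbf R^m$,*
$$E\|\hat\beta_G(\hat\lambda_G)-\beta\|^2\le E\inf_\lambda\|\hat\beta_G(\lambda)-\beta\|^2+C\,\frac{(\log m)^2\log\log m}{n},$$
*and no tuning rule achieves a remainder of smaller order uniformly in $\beta$.*

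This is Theorem 1 divided by $n$. Since $m\le n$, the remainder is negligible compared with the rate $(\log n/n)^{1-\rho/2}$ that Mohammadi and van de Geer obtain over $\ell_\rho$-balls. The rule (8) therefore keeps their rate, and at each individual $\beta$ it matches the best $\lambda$ with leading constant one.

**Remark 1.** The proofs use orthogonality and normal errors with known variance. The constants have not been optimized, and for subset selection the exact logarithmic factor is left open.

## References

Abadie, A. and Kasy, M. (2019), Choosing among regularized estimators in empirical economics: the risk of machine learning. *Rev. Econ. Stat.,* **101**, 743–762.

Bellec, P. C. and Zhang, C.-H. (2021), Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.,* **49**, 1864–1903.

de Branges, L. (1968), *Hilbert spaces of entire functions.* Prentice-Hall.

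Breiman, L. (1995), Better subset regression using the nonnegative garrote. *Technometrics,* **37**, 373–384.

Breiman, L. (1996), Heuristics of instability and stabilization in model selection. *Ann. Statist.,* **24**, 2350–2383.

Cai, T. T. and Zhou, H. H. (2009), A data-driven block thresholding approach to wavelet estimation. *Ann. Statist.,* **37**, 569–595.

Donoho, D. L. and Johnstone, I. M. (1995), Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.,* **90**, 1200–1224.

Gao, H.-Y. (1998), Wavelet shrinkage denoising using the non-negative garrote. *J. Comput. Graph. Statist.,* **7**, 469–488.

Ingham, A. E. (1934), A note on Fourier transforms. *J. London Math. Soc.,* **9**, 29–32.

James, W. and Stein, C. (1961), Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.,* **1**, 361–379.

Jiang, W. and Zhang, C.-H. (2009), General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.,* **37**, 1647–1684.

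Kim, A. K. H. (2014), Minimax bounds for estimation of normal mixtures. *Bernoulli,* **20**, 1802–1818.

Mohammadi, L. and van de Geer, S., On nonnegative garrote estimator in a linear regression model. Manuscript.

Mousavi, A., Maleki, A. and Baraniuk, R. G. (2018), Consistent parameter estimation for LASSO and approximate message passing. *Ann. Statist.,* **46**, 119–148.

Polyanskiy, Y. and Wu, Y. (2021), Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Stein, C. (1981), Estimation of the mean of a multivariate normal distribution. *Ann. Statist.,* **9**, 1135–1151.

Zhang, C.-H. (1997), Empirical Bayes and compound estimation of normal means. *Statistica Sinica,* **7**, 181–193.
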